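\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\eps{\epsilon}
\def\hist{\mathsf{Hist}}
\def\Halt{\mathcal{H}}
\def\Nb{\mathcal{N}}

\begin{document}

\title{On the Undecidability of Triangle Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triangle histogram of a graph is the empirical distribution of the normalized number of triangles at a vertex. For ordinary degrees, linear inequalities determine which histograms occur in large dense graphs, and a convex maximum entropy problem counts these graphs. Is there anything similar for triangles? We show that no algorithm can perform either task. It is undecidable whether a distribution with rational atoms and rational weights is a weak limit of triangle histograms, even if the number of atoms is bounded by an absolute constant. Moreover, when the distribution is promised to be such a limit, no algorithm can approximate, within any constant factor, the exponent of the number of graphs whose histogram is close to it. Here the tolerance tends to zero after the number of vertices tends to infinity. The proof constructs histograms that force a graph limit to simulate a counter machine.
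\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a small rooted graph $F$. The \textit{$F$-degree} of a vertex in a large graph $G$ is the number of copies of $F$ rooted at that vertex, and the empirical distribution of these numbers is the \textit{$F$-histogram} of $G$. Two questions arise at once. Which distributions occur as $F$-histograms, and how many graphs share a given one? When $F$ is an edge, both have classical answers. Stein Ioushua and Shayevitz~\cite{SS} took up the general case. They bounded the number of graphs whose histogram lies in a ball around a smooth distribution, under some regularity conditions. They identified the first question, the \textit{feasibility problem}, as an obstacle to counting graphs with a prescribed distribution. In this paper we show that the obstacle cannot be removed, already when $F$ is a triangle.

\textbf{Contribution and techniques.} We consider distributions with finitely many rational atoms and rational weights. We prove that it is undecidable whether such a distribution is the limit of the triangle histograms of a sequence of graphs (Theorem~\ref{thm:feas}). We also prove that the counting problem is not easier when feasibility is promised: the exponent of the number of graphs, in the limit of vanishing tolerance, cannot be approximated within any constant factor (Theorem~\ref{thm:count}). Both statements hold with a bounded number of atoms.

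The difficulty is that a histogram says very little. It gives one number for each vertex, and it does not say where in the graph the triangles lie. We first show that a suitable histogram can nevertheless force any prescribed family of vertex sets to be cliques. Once cliques are available, the number of triangles becomes a sum of squares of degrees plus a nonnegative remainder. Prescribing its smallest conceivable value then imposes many linear equations at every vertex, and also makes the edges between different cliques triangle-free. We call the resulting object a \textit{degree system}. In a triangle-free graph, adjacent vertices have disjoint neighborhoods, so the degrees of a vertex bound those of its neighbors. We use this to pass the contents of two counters along an infinite path.

\textbf{Motivation.} The method of types rests on two facts: one can list the types, and one can compute the size of a type class. Histograms were proposed in~\cite{SS} as the analogous notion for graphs, with a view to compression that preserves local structure. Our results show that, in the limit of vanishing tolerance, both facts fail for the simplest local statistic that involves a cycle. They also exclude any effective analog of the Erd\H{o}s--Gallai conditions for limiting triangle-degree distributions.

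\textbf{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} collects notation. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:systems} introduces degree systems. Section~\ref{sec:proof} shows that they can simulate counter machines and that histograms can simulate them. Section~\ref{sec:discussion} discusses what remains open. A standard variational formula is proved in the Appendix.

\section{Related work}\label{sec:related}

Degree sequences of graphs were characterized by Erd\H{o}s and Gallai~\cite{EG}. The number of their realizations is governed by a convex maximum entropy problem~\cite{Barvinok,BH,CDS}. For general subgraph statistics, Chatterjee and Varadhan~\cite{CV} express counting exponents as suprema of entropy over graphons. The bounds of~\cite{SS} use instead a maximum entropy problem of fixed dimension. Their accuracy depends on a regularity parameter of the maximizer, and~\cite{SS} asks for explicit control of it.

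Global counts of three-vertex subgraphs are much better understood than local ones. The feasible region of edge and triangle densities was determined by Razborov~\cite{Razborov}. Schein~\cite{Schein} recently showed that interior points of the regions of three-vertex densities are realized exactly, subject to arithmetic conditions. For local statistics, NP-completeness is known for degree sequences of $3$-uniform hypergraphs~\cite{DLMO} and for second order degree sequences~\cite{EM}.

The closest undecidability result is that of Hatami and Norine~\cite{HN}, who proved that the validity of linear inequalities between homomorphism densities is undecidable. Their proof encodes Hilbert's tenth problem. Related in spirit are the constructions of complicated finitely forcible graphons~\cite{GKV,CKKN,CKM,GKL}, which can encode Turing machines and can contain any given graphon. In all these works the subgraphs whose densities are constrained are chosen to suit the construction. Here only the rooted triangle is available. An analogous failure of computability is known for the entropy of multidimensional shifts of finite type~\cite{HM}.

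We borrow four ideas. Dividing a graphon into parts that are recognized by their degrees is standard in finite forcibility~\cite{GKV,CKKN}. Forcing triples by the sign of a sum of vertex weights is the device of~\cite{DLMO}. Relating triangle counts to squares of degrees goes back to Goodman~\cite{Goodman}. Simulating machines by affine maps of real numbers is classical, see e.g.~\cite{KCG}.

\section{Preliminaries and Notation}\label{sec:prelim}

Vertex sets are atomless standard measure spaces of finite measure, and $|S|$ is the measure of $S$. Statements about vertices and pairs hold almost everywhere. A \textit{kernel} on $\Omega$ is a symmetric measurable function $W:\Omega^2\to[0,1]$. For $S,S'\subseteq\Omega$ we write
\begin{align*}
 d_S(x)&=\int_S W(x,y)\,dy, & t_S(x)&=\iint_{S^2}W(x,y)W(x,z)W(y,z)\,dy\,dz,\\
 e(S,S')&=\int_S d_{S'}(x)\,dx, & H(W)&=\iint_{\Omega^2}h(W(x,y))\,dx\,dy,
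\end{align*}
where $h$ is the binary entropy function in nats. We abbreviate $e(S)=e(S,S)$, $d=d_\Omega$ and $t=t_\Omega$, and write $d^W,t^W$ if the kernel needs to be named. We say that $S$ is \textit{complete} to $S'$ if $W=1$ on $S\times S'$. A \textit{clique} is a set complete to itself, an \textit{independent} set has $e(S)=0$, and $W$ is \textit{triangle-free} if $t=0$.

A \textit{graphon} is a kernel on a space of measure one, and $p_W$ denotes the distribution of its function $t$. Multiplying the measure by $\zeta$ multiplies $d$ by $\zeta$, and multiplies $t$ and $H$ by $\zeta^2$. The $m$th moment of $p_W$ is the homomorphism density of $F^m$, the graph made of $m$ triangles sharing one vertex; this is the family of graphs used in~\cite{SS}.

We use the following known facts.
\begin{enumerate}
\item[(F1)] Graphons modulo cut distance zero form a compact metric space, on which homomorphism densities are continuous and $H$ is upper semicontinuous~\cite{Lovasz,CV}. Let $g_n(\mathcal V)$ be the number of graphs on $[n]$ whose graphon lies in $\mathcal V$. Then $\limsup n^{-2}\log g_n(\mathcal V)\le\frac12\sup_{\mathcal V}H$ for closed $\mathcal V$, and $\liminf n^{-2}\log g_n(\mathcal V)\ge\frac12\sup_{\mathcal V}H$ for open $\mathcal V$~\cite[Theorem 2.3]{CV}.
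\item[(F2)] Given finitely many graphs and a rational $\eps>0$, one can compute a finite list of rational step graphons such that every graphon agrees with one of them, up to $\eps$, in the densities of these graphs. This follows from the weak regularity and counting lemmas~\cite{Lovasz}.
\item[(F3)] A \textit{two-counter machine} is a finite program acting on two nonnegative integers. An instruction either halts, or increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a fixed machine for which the set $\Halt$ of all $N$ such that it halts when started from $(N,0)$ is $\Sigma^0_1$-complete~\cite{Minsky}.
\end{enumerate}

\section{Problem Setting and Main Result}\label{sec:main}

For a graph $G$ on $[n]$, let $p_G$ be the empirical distribution of the number of triangles at a vertex, divided by $\binom{n-1}{2}$. For a distribution $p$ on $[0,1]$, define
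\[
 \hist(p,\delta,n)=\{G\text{ on }[n]:\ \mathsf L(p_G,p)\le\delta\},
\]
where $\mathsf L$ is the L\'evy distance, which metrizes weak convergence. We use it in place of the Kolmogorov--Smirnov distance of~\cite{SS} because our distributions have atoms. Call $p$ \textit{feasible} if it is the weak limit of $p_{G_n}$ for some graphs $G_n$ whose orders tend to infinity. For feasible $p$, the \textit{counting exponent} is
\[
 \Psi(p)=\lim_{\delta\downarrow0}\,\limsup_{n\to\infty}\frac1{n^2}\log|\hist(p,\delta,n)|.
\]
Counting unlabeled graphs gives the same value, since $\log n!=o(n^2)$. The following consequence of (F1) is proved in the Appendix.

\begin{lem}\label{lem:var}
The distribution $p$ is feasible if and only if $p=p_W$ for some graphon $W$. In that case $\Psi(p)=\frac12\max\{H(W):p_W=p\}$.
\end{lem}

A \textit{rational histogram} is a distribution on $[0,1]$ with finitely many atoms, whose locations and weights are all rational.

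\begin{thm}\label{thm:feas}
There is an absolute constant $k_0$ such that it is undecidable whether a given rational histogram with at most $k_0$ atoms is feasible. More precisely, this problem is $\Pi^0_1$-complete.
\end{thm}

\begin{thm}\label{thm:count}
There is an absolute constant $k_0$ with the following property. For every $C>1$ there are a rational $c>0$ and a computable, weakly convergent sequence $(p_N)$ of feasible rational histograms with at most $k_0$ atoms, such that
\[
 \Psi(p_N)\le c\quad\text{if }N\in\Halt,\qquad\qquad \Psi(p_N)\ge Cc\quad\text{if }N\notin\Halt .
\]
In particular, no algorithm approximates $\Psi$ within a constant factor on feasible rational histograms.
\end{thm}

\begin{cor}\label{cor}
Some feasible rational histogram is not of the form $p_W$ for any step graphon $W$. Also, $\Psi$ is not weakly continuous on the set of feasible distributions.
\end{cor}

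\begin{remark}
The edge case is entirely different. If the degree function of a graphon takes $k$ values, averaging the graphon over products of level sets preserves the degrees and does not decrease the entropy. Feasibility is then a linear program in $\binom{k+1}2$ variables, and the exponent is the maximum of a concave function over its solutions.
\end{remark}

\section{Degree Systems}\label{sec:systems}

A \textit{degree system} consists of the following data:
\begin{itemize}
\item finitely many disjoint \textit{classes} $X_i$, of rational measures $a_i>0$;
\item a partition of the classes into \textit{groups}, each identified with the union of its classes;
\item a set of \textit{allowed} pairs of classes, each joining two different groups;
\item rational numbers $b_i$ for all classes, and rational numbers $b_{i\Gamma}$ and $w_{i\Gamma}$ for every class $X_i$ and group $\Gamma$ not containing it.
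\end{itemize}
A \textit{solution} is a triangle-free kernel $U$ on the union of the classes that vanishes outside the allowed pairs and satisfies, for every $x\in X_i\subseteq\Gamma_0$,
\begin{align}
 d_\Gamma(x)&=b_{i\Gamma}\qquad\text{for all groups }\Gamma\ne\Gamma_0,\label{eq:G}\\
 \ell(x)\triangleq\sum_{j:\,X_j\not\subseteq\Gamma_0}w_{j\Gamma_0}\,d_{X_j}(x)&=b_i.\label{eq:W}
\end{align}
Thus each vertex obeys one unweighted equation for every other group, and a single weighted equation. Our main technical result is that triangle histograms can express any such system.

\begin{thm}\label{thm:red}
From a degree system one can compute a rational histogram $p$ and a rational $\gamma>0$, such that $p$ is feasible if and only if the system has a solution. In that case $\Psi(p)=\gamma\max H(U)$, the maximum being over all solutions. The number of atoms of $p$ is bounded by a function of the number of classes.
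\end{thm}

It will be convenient to work with inequalities. A \textit{relaxed system} has the same data, with all numbers nonnegative, and some pairs of groups are declared \textit{tight}. In the definition of a solution, ``$=$'' is replaced by ``$\ge$'' in~\eqref{eq:W}, and also in~\eqref{eq:G} unless $\{\Gamma_0,\Gamma\}$ is tight. An inequality with right-hand side zero imposes nothing.

\begin{lem}\label{lem:slack}
By adding classes to a relaxed system, one can compute a degree system whose solutions, restricted to the original classes, are exactly the solutions of the relaxed system.
\end{lem}

\begin{proof}
We add slack classes in two stages. All constants involving a new class or group are zero unless specified.

First, consider a pair of groups $\{\Gamma,\Gamma'\}$ that is not tight. In this paragraph $\Gamma$ and $\Gamma'$ denote the original groups. Add a class $S$ of measure $|\Gamma|$ to the first group and a class $S'$ of measure $|\Gamma'|$ to the second. Allow $S$ with $S'$ and with the classes of $\Gamma'$, and allow $S'$ with the classes of $\Gamma$. For $x\in X_i\subseteq\Gamma$ and $s'\in S'$, require
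\[
 d_{\Gamma'\cup S'}(x)=b_{i\Gamma'}+|\Gamma'|,\qquad d_{\Gamma\cup S}(s')=|\Gamma|+\frac1{|\Gamma'|}\sum_{X_i\subseteq\Gamma}a_ib_{i\Gamma'},
\]
and symmetrically. The first equation implies $d_{\Gamma'}(x)\ge b_{i\Gamma'}$. Conversely, a solution of the relaxed system extends by setting
\[
 U(x,s')=1-\frac{d_{\Gamma'}(x)-b_{i\Gamma'}}{|\Gamma'|},\qquad U(s,s')=\frac{e(\Gamma,\Gamma')}{|\Gamma||\Gamma'|},
\]
and symmetrically. After doing this for all pairs that are not tight, every condition~\eqref{eq:G} is an equation. From now on we use the enlarged groups and the updated constants.

Second, for each group $\Gamma$ let $\Lambda=1+\sum_jw_{j\Gamma}a_j$. Add a new group made of two classes $T,T'$ of measure $\Lambda$, both allowed with all classes of $\Gamma$, and put $w_{T\Gamma}=1$. For $x\in X_i\subseteq\Gamma$ require
\[
 d_{T\cup T'}(x)=\Lambda,\qquad \ell(x)+d_T(x)=b_i+\Lambda,
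\]
where $\ell$ is the old weighted sum. Require the degree into $\Gamma$ to be
\[
 b'=\frac1\Lambda\Big(\sum_jw_{j\Gamma}a_jb_{j\Gamma}-\sum_{X_i\subseteq\Gamma}a_ib_i\Big)
\]
on $T'$, and $|\Gamma|-b'$ on $T$. These equations imply $\ell(x)\ge b_i$. Conversely, a solution extends by giving $U(x,\cdot)$ the value $(\ell(x)-b_i)/\Lambda$ on $T'$ and the complementary value on $T$. The degrees on $T$ and $T'$ are correct because $\int_\Gamma\ell=\sum_jw_{j\Gamma}e(X_j,\Gamma)=\sum_jw_{j\Gamma}a_jb_{j\Gamma}$.

When a class is added, all its allowed neighbors lie in a single group. Hence the extensions create no triangles.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}

Subsection~\ref{sec:machine} encodes the machine of (F3) in a relaxed system. Subsections~\ref{sec:cliques} and~\ref{sec:frame} prove Theorem~\ref{thm:red}, and Subsection~\ref{sec:end} puts the pieces together.

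\subsection{Simulating a Counter Machine}\label{sec:machine}

Represent a counter with value $c$ by the pair $(u,v)=(2^{-c},1-2^{-c})$, so that two counters give a vector in $\mathbb R^4$. The machine has three kinds of \textit{moves}:
\begin{itemize}
\item an increment replaces $(u,v)$ by $(u/2,(v+1)/2)$;
\item a decrement replaces it by $(2u,2v-1)$;
\item a successful zero test replaces it by $(u-1,v+1)$, and then restores it.
\end{itemize}
A move is legal exactly when no coordinate ever exceeds $1$, and in that case all coordinates stay in $[0,1]$.

We spread each move over a directed path of $48$ \textit{states}, with \textit{phases} $0,1,\ldots,47\in\mathbb Z_{48}$. Each state $q$ carries a map
\[
 f_q(\mathbf u)_\rho=\lambda_{q\rho}u_\rho+\nu_{q\rho},\qquad \rho=1,\ldots,4.
\]
The eight phases $16,20,\ldots,44$ are reserved, one for each pair $(\rho,\lambda)$ with $\lambda\in\{\frac12,2\}$. An update of coordinate $\rho$ with multiplier $\lambda$ is performed in the phase reserved for $(\rho,\lambda)$. The two translations of a zero test are performed in phases $1$ and $2$. The remaining maps are identities. The last state of a move has an arc to the first state of each move of the next instruction, of which there are none if that instruction halts.

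We add one more path of $48$ states, which begins with $q_0,q_1,q_2$, has no incoming arc, and leads to the first instruction. Its only nontrivial map is
\[
 f_{q_0}(\mathbf u)=\mathbf u+(2^{-N},\,1-2^{-N},\,1,\,0).
\]
Given a directed walk $q_0,q_1,q_2,\ldots$, let $\mathbf u^0=0$ and $\mathbf u^{n+1}=f_{q_n}(\mathbf u^n)$. Call the walk a \textit{run} if it is infinite and all coordinates of all $\mathbf u^n$ are at most $1$. Then a run exists if and only if $N\notin\Halt$, and along a run $\mathbf u^n\in[0,1]^4$. Note also that always $\nu_{q\rho}\le1$ and $\lambda_{q\rho}+\nu_{q\rho}\ge0$.

We now define a relaxed system, depending on $N$, on an integer $\omega\ge1$, and on $\tau\in\{2,3\}$. Its classes and groups are as follows.
\begin{itemize}
\item Each state $q$ has a class $X_q$ of measure $2$, except that $|X_{q_0}|=|X_{q_1}|=1$. Let $X^{(s)}$ be the union of the classes of phase $s$. These classes form three groups, according to the phase modulo $3$.
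\item For each $\rho$ and each phase $s$ there is a \textit{register} class $R_{\rho,s}$, a copy of $[0,1]$. These form four groups, according to $\rho$.
\item There are four classes $\Theta_1,\ldots,\Theta_4$ of measure $\omega$. They form the groups $\Theta=\Theta_1\cup\Theta_2$ and $\Theta'=\Theta_3\cup\Theta_4$. This is the only tight pair.
\end{itemize}
We allow $X_q$ with $X_{q'}$ if there is an arc between $q$ and $q'$, or if their phases differ by $2$. We allow every class of phase $s$ with $R_{\rho,s}$ and $R_{\rho,s+1}$. Finally, we allow $X_{q_0}$ with $\Theta_1$ and $\Theta_3$, and we allow all four pairs between $\Theta$ and $\Theta'$.

For $x\in X_q$ of phase $s$, put
\[
 d^+(x)=d_{X^{(s+1)}}(x),\qquad \bar d(x)=|X^{(s-2)}|-d_{X^{(s-2)}}(x).
\]
The constraints are:
\begin{enumerate}
\item[(C1)] $2d^+(x)\ge\bar d(x)$ if $s\in\{4,8,12\}$, and $d^+(x)\ge\bar d(x)$ otherwise. For $q=q_1$ we require $d^+(x)\ge\bar d(x)+1$ instead.
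\item[(C2)] $d_{R_{\rho,s+1}}(x)\ge\lambda_{q\rho}\big(1-d_{R_{\rho,s}}(x)\big)+\nu_{q\rho}$ for every $\rho$.
\item[(C3)] $d_{X_{q_1}}(x)+\omega^{-1}\big(d_{\Theta_1}(x)+d_{\Theta_3}(x)\big)\ge\tau$ if $q=q_0$.
\item[(C4)] Every vertex of $\Theta$ has degree $\omega$ into $\Theta'$, and vice versa.
\end{enumerate}
These do form a relaxed system. Indeed, $X^{(s+1)}$ and $X^{(s-2)}$ lie in one group and contain all the allowed neighbors of $x$ in that group. The same holds for $R_{\rho,s}$ and $R_{\rho,s+1}$. So the instances of (C1) and (C2) with unit coefficients have the form~\eqref{eq:G}. The remaining inequalities occur only in phases divisible by $4$. Each class has at most one of them, and its coefficients depend only on the phase. Two such phases in the same group differ by a multiple of $12$, so they have no allowed neighbor in common. Hence a single choice of weights $w_{j\Gamma}$ puts all these inequalities in the form~\eqref{eq:W}.

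\begin{lem}\label{lem:machine}
\begin{enumerate}
\item[(a)] For $\tau=3$, the system has a solution if and only if $N\notin\Halt$.
\item[(b)] For $\tau=2$, the system always has a solution. If $N\in\Halt$, every solution is $\{0,1\}$-valued on $\Theta\times\Theta'$. If $N\notin\Halt$, some solution equals $\frac12$ there.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that a solution with $e(X_{q_0},X_{q_1})>0$ yields a run. Draw $(x_0,x_1)\in X_{q_0}\times X_{q_1}$ with density proportional to $U$. Given $x_n$, draw $x_{n+1}\in X^{(n+1)}$ with density proportional to $U(x_n,\cdot)$. As long as this is defined, the law of $(x_n,x_{n+1})$ is absolutely continuous with respect to $U(x,y)\,dx\,dy$. Hence, almost surely, both vertices satisfy the constraints, $x_{n+1}$ has positive degree into $X^{(n)}$, and $\int U(x_n,z)U(x_{n+1},z)\,dz=0$. The last property gives
\begin{equation}\label{eq:pass}
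 |S|-d_S(x_{n+1})\ge d_S(x_n)\qquad\text{for every set }S.
\end{equation}
We have $d^+(x_1)\ge1$ by (C1). For $n\ge2$, \eqref{eq:pass} gives $\bar d(x_n)\ge d_{X^{(n-2)}}(x_{n-1})>0$, so $d^+(x_n)>0$ by (C1). The process therefore never stops, and the states of the $x_n$ form an infinite walk. By (C2) and~\eqref{eq:pass}, induction on $n$ gives $1-d_{R_{\rho,n}}(x_n)\ge u^n_\rho$. So this walk is a run.

Conversely, suppose that $q_0,q_1,\ldots$ is a run. Let $\mu_0=\mu_1=\mu_2=1$. For $n\ge2$, let $\mu_{n+1}=\mu_{n-2}/2$ if $n\equiv4,8,12\pmod{48}$, and $\mu_{n+1}=\mu_{n-2}$ otherwise. Since $4,8,12$ are distinct modulo $3$, we have $\mu_{n+48}=\mu_n/2$. We can therefore choose disjoint sets $S_n\subseteq X_{q_n}$ with $|S_n|=\mu_n$. Define $U$ as follows.
\begin{itemize}
\item Between consecutive phases, $U$ is $1$ on the sets $S_n\times S_{n+1}$ and $0$ elsewhere.
\item Between phases that differ by $2$, $U$ is $0$ on the sets $S_n\times S_{n+2}$ and $1$ elsewhere.
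\item The register neighbors of $S_n$ are $(u^n_\rho,1]\subseteq R_{\rho,n}$ and $[0,u^{n+1}_\rho]\subseteq R_{\rho,n+1}$. A vertex in no $S_n$ is complete to its allowed register classes.
\end{itemize}
On $S_n$ we have $d^+=\mu_{n+1}$, and $\bar d=\mu_{n-2}$ if $n\ge2$ and $\bar d=0$ otherwise. Outside these sets $d^+=\bar d=0$. So (C1) holds. Constraint (C2) holds with equality on $S_n$, and reads $1\ge\nu_{q\rho}$ elsewhere.

The allowed pairs form only three kinds of triangles: three consecutive phases; two consecutive phases and a register class; and $X_{q_0},\Theta_1,\Theta_3$. Our kernel has none of the first two kinds. We complete it in one of two ways, each of which satisfies (C4) and avoids the third kind.
\begin{enumerate}
\item[(i)] Make $X_{q_0}$ complete to $\Theta_1\cup\Theta_3$. Make $\Theta_1$ complete to $\Theta_4$, and $\Theta_2$ complete to $\Theta_3$.
\item[(ii)] Make $X_{q_0}$ complete to $\Theta_1$ only, and set $U=\frac12$ on $\Theta\times\Theta'$.
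\end{enumerate}
The left side of (C3) equals $3$ in (i) and $2$ in (ii). Since (C3) with $\tau=3$ forces $e(X_{q_0},X_{q_1})>0$, this proves (a), as well as the last claim of (b).

For $\tau=2$ and any $N$, we obtain a solution from the same construction by using only the sets $S_1,S_2$, together with (i). Finally, if $N\in\Halt$, every solution has $e(X_{q_0},X_{q_1})=0$. By (C3), $X_{q_0}$ is then complete to $\Theta_1\cup\Theta_3$, so $e(\Theta_1,\Theta_3)=0$. Now (C4) forces $U$ to be as in (i) on $\Theta\times\Theta'$.
\end{proof}

\subsection{Reduction to Prescribed Cliques}\label{sec:cliques}

A \textit{clique system} consists of a set $X$ divided into finitely many classes of rational measure, sets $X^1,\ldots,X^k$ that are unions of classes and cover $X$, and two functions $d^*,t^*$. These functions are rational and constant on each class, with $0\le d^*\le|X|$ and $0\le t^*\le|X|^2$. Let $V$ be a kernel on $X$ in which every $X^j$ is a clique. We call $V$ an \textit{exact solution} if $d^V=d^*$ and $t^V=t^*$. We call it a \textit{weak solution} if
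\begin{equation}\label{eq:weak}
 \kappa(d^V-d^*)+(t^V-t^*)=0\qquad\text{for some constant }\kappa>0 .
\end{equation}
A histogram will only be able to enforce~\eqref{eq:weak}. The next lemma shows that this is enough.

\begin{lem}\label{lem:cliques}
Given a degree system, one can either certify that it has no solution, or compute a clique system with the following properties. Every weak solution is exact, and the exact solutions are in an entropy-preserving bijection with the solutions of the degree system.
\end{lem}

\begin{proof}
In view of~\eqref{eq:G}, we may add a common constant to all the weights and adjust the $b_i$, without changing the solutions. So assume that $\beta_{j\Gamma}\triangleq w_{j\Gamma}-b_{j\Gamma}>0$ for all $j,\Gamma$. Integrating~\eqref{eq:W} shows that a solution can exist only if
\begin{equation}\label{eq:balance}
 \sum_ia_ib_i=\sum_{j,\Gamma}w_{j\Gamma}a_jb_{j\Gamma},
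\end{equation}
so we assume this too.

Call the given classes \textit{main}. For each main class $X_j$ and each group $\Gamma$ not containing it, add a \textit{meter} class $M_{j\Gamma}$ of measure $\beta_{j\Gamma}$. Prescribe as cliques all groups, and all sets $M_{j\Gamma}\cup X_j$ and $M_{j\Gamma}\cup\Gamma$. Next, consider each pair $S,S'$ of main or meter classes that is neither allowed nor contained in one of these cliques. For each such pair add a \textit{lock} class $L$ of measure $1$, and prescribe $L\cup S$ and $L\cup S'$ as cliques.

Call $V$ \textit{standard} if it equals $1$ on the prescribed cliques and vanishes on all other pairs of classes, except possibly the allowed ones. A standard $V$ is determined by its part $U$ on the allowed pairs, and $H(V)=H(U)$. Let us compute its degrees. Below, ``const'' is an explicit number depending only on the class, and $d_\Gamma$, $d_{X_j}$ and $e$ refer to $U$.

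On a lock, $d^V$ and $t^V$ are constant. On $M_{j\Gamma}$, $d^V$ is constant and $t^V=\text{const}+2e(X_j,\Gamma)$. For a main vertex $x\in X_i\subseteq\Gamma_0$,
\begin{align}
 d^V(x)&=\text{const}+\sum_{\Gamma\ne\Gamma_0}d_\Gamma(x),\nonumber\\
 t^V(x)&=\text{const}+t^U(x)+\sum_{\Gamma\ne\Gamma_0}\big(d_\Gamma(x)^2+2\beta_{i\Gamma}d_\Gamma(x)\big)+2\tilde\ell(x),\label{eq:tV}
\end{align}
where
\[
 \tilde\ell(x)=\int U(x,z)\,d_{\Gamma_0}(z)\,dz+\sum_j\beta_{j\Gamma_0}d_{X_j}(x).
\]
To see~\eqref{eq:tV}, classify the triangles at $x$ by their other two vertices. If these lie in two different groups other than $\Gamma_0$, we get $t^U(x)$. If both lie in $\Gamma\ne\Gamma_0$, we get $d_\Gamma(x)^2$. If both are main and exactly one lies in $\Gamma_0$, we get twice the integral in $\tilde\ell$. The meters $M_{i\Gamma}$ and $M_{j\Gamma_0}$ give the terms with $\beta$. All other contributions are constant. Observe that $\tilde\ell=\ell$ whenever~\eqref{eq:G} holds.

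Define $d^*$ and $t^*$ by substituting in these formulas
\[
 e(X_j,\Gamma)=a_jb_{j\Gamma},\qquad d_\Gamma(x)=b_{i\Gamma},\qquad t^U(x)=0,\qquad\tilde\ell(x)=b_i .
\]
Every solution $U$ then gives a standard $V$ with $d^V=d^*$ and $t^V=t^*$. In particular, if $d^*$ or $t^*$ is outside the permitted range, there is no solution.

Now let $V$ be a weak solution. On the lock $L$ of a pair $S,S'$, the prescribed cliques already give $d^V\ge d^*$ and $t^V\ge t^*$, so both are equalities. Hence $L$ has no neighbors outside $L\cup S\cup S'$, and $V$ vanishes on $S\times S'$. Thus $V$ is standard. On a meter we therefore have $d^V=d^*$, and so $t^V=t^*$. This says that
\begin{equation}\label{eq:meter}
 e(X_j,\Gamma)=a_jb_{j\Gamma}\qquad\text{for all }j,\Gamma.
\end{equation}
It follows that $d^V-d^*$ integrates to zero over the main classes. By~\eqref{eq:weak}, so does $t^V-t^*$. On the other hand,
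\[
 \int\tilde\ell=\sum_{j,\Gamma}\Big(\int_{X_j}d_\Gamma^2+\beta_{j\Gamma}a_jb_{j\Gamma}\Big).
\]
Integrating~\eqref{eq:tV} over the main classes, and using~\eqref{eq:balance} and~\eqref{eq:meter}, we get
\[
 0=\int t^U+3\sum_{j,\Gamma}\Big(\int_{X_j}d_\Gamma^2-a_jb_{j\Gamma}^2\Big)=\int t^U+3\sum_{j,\Gamma}\int_{X_j}(d_\Gamma-b_{j\Gamma})^2 .
\]
So $U$ is triangle-free and satisfies~\eqref{eq:G}. Then $d^V=d^*$, hence $t^V=t^*$, and this is~\eqref{eq:W}.
\end{proof}

\subsection{Reduction to a Histogram}\label{sec:frame}

\begin{lem}\label{lem:frame}
From a clique system one can compute a rational histogram $p$ and a rational $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every exact solution $V$ there is a graphon $W$ with $p_W=p$ and $\frac12H(W)=\gamma H(V)$.
\item[(b)] For every graphon $W$ with $p_W=p$ there is a weak solution $V$ with $\frac12H(W)=\gamma H(V)$.
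\end{enumerate}
The number of atoms of $p$ is at most the number of classes plus $2k+4$.
\end{lem}

\begin{proof}
Set
\[
 \alpha=2^{-2k-4},\qquad m_j=2^j\alpha\quad(j\in[k]),\qquad \eps=\frac{\alpha}{4(k+2)^3},\qquad K=\frac{k^2}{\eps},
\]
and let $\sigma=\sum_jm_j$ and $\eta=\sigma+2\eps$. Then $\sigma<2^{k+1}\alpha$ and $\eta+\eps<2^{-k-2}$. Multiply the measure of $X$ by a rational $\zeta>0$ so that $|X|\le\eps$, and rescale $d^*,t^*$ accordingly. This preserves exact and weak solutions.

We surround $X$ by new parts of measures
\begin{gather*}
 |C_j|=1-|X^j|,\qquad |Y_j|=m_j\qquad(j\in[k]),\\
 |E|=1,\qquad |B|=6(k+2),\qquad |A|=4K,\qquad |D|=3K.
\end{gather*}
Put $C=\bigcup C_j$, $Y=\bigcup Y_j$, $Z=X\cup C$, $P=E\cup Y\cup Z$ and $\Omega=D\cup A\cup B\cup P$. Note that $|Z|\le k$, that $|P|\le k+2<K$, and that $7K\le|\Omega|\le8K$.

Let $V$ be a kernel on $X$ in which every $X^j$ is a clique. Extend it to a kernel $W_V$ on $\Omega$ that equals $1$ on
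\[
 D\times\Omega,\quad A\times P,\quad B\times(E\cup Y),\quad E\times Z,\quad (Y_j\cup C_j)\times(C_j\cup X^j)\quad(j\in[k])
\]
and on the transposes of these sets, and equals $0$ elsewhere outside $X^2$. In $W_V$, each of the quantities $d_S(v)$, $t_S(v)$, $e(S)$ with $S\in\{Y,Z,B,P,\Omega\}$ is an affine function of $e(X)$ and, if $v\in X$, of $d^V(v)$ and $t^V(v)$. The coefficients are nonnegative and depend only on the part or class containing $v$. We write $d^*_S$, $t^*_S$, $e^*(S)$ for the results of substituting $\int d^*$, $d^*(v)$ and $t^*(v)$ in these functions. The starred quantities lie between zero and their values for $V\equiv1$.

Let $p$ be the distribution of $t^*_\Omega/|\Omega|^2$ under the normalized measure, and let $\gamma=\zeta^2/(2|\Omega|^2)$. Since $W_V$ is $\{0,1\}$-valued outside $X^2$, part (a) holds.

For (b), take a graphon with distribution $p$ and rescale its measure to $|\Omega|$. By splitting the level sets of $t$ into pieces of the appropriate measures, we may regard it as a kernel $W$ on $\Omega$ with $t=t^*_\Omega$. We show in three steps that, after repartitioning $Y$, it equals $W_V$ for a weak solution $V$.

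\medskip\noindent\textit{Step 1: the parts $D$ and $A$.}
Let $\theta$ take the values $4,-3,-4,0$ on $D,A,B,P$, respectively. Write $[S_1S_2S_3]$ for the integral of $W(x,y)W(y,z)W(x,z)$ over $S_1\times S_2\times S_3$. Symmetrizing gives
\begin{multline*}
 \int\theta t=4[DDD]+5[DDA]+4[DDB]+8[DDP]\\
 +2[DAP]+4[DPP]-3[APP]-\mathcal R,
\end{multline*}
where $\mathcal R$ is a combination, with positive coefficients, of $[BPP]$ and of all the terms with at least two entries from $\{A,B\}$. Let $\Delta=|A||P|-e(A,P)$. Using $uv\ge1-(1-u)-(1-v)$ on $[0,1]^2$ for the last bound, we have
\begin{gather*}
 [DAP]\le3K(|A||P|-\Delta),\qquad [DPP]\le3Ke(P),\\
 [APP]\ge4Ke(P)-2|P|\Delta .
\end{gather*}
Consequently,
\[
 2[DAP]+4[DPP]-3[APP]\le6K|A||P|-6(K-|P|)\Delta .
\]
It follows that $\int\theta t$ attains its maximum over all kernels exactly when $D$ is complete to $\Omega$, $A$ is complete to $P$, $A\cup B$ is independent, and $[BPP]=0$.

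Every $W_V$ has these properties. The coefficient of $e(X)$ in $\int\theta t^{W_V}$ is $4|D|-3|A|=0$, so $\int\theta t^*_\Omega$ is also equal to the maximum. Hence $W$ has these properties as well. The equation $t=t^*_\Omega$ on $A$, $B$ and $P$ now reads, respectively,
\begin{gather}
 e(P)=e^*(P),\qquad\qquad d_P=|E|+|Y|\ \text{ on }B,\label{eq:AB}\\
 6K(d_B-d_B^*)+14K(d_P-d_P^*)+(t_P-t_P^*)=0\ \text{ on }P.\label{eq:P}
\end{gather}

\medskip\noindent\textit{Step 2: the parts $B$ and $E$.}
On $E\cup Y$ we have $d_B^*=|B|$, so~\eqref{eq:P} gives
\[
 6K(|B|-d_B)\le14K|P|+|P|^2\le15K|P|.
\]
Thus $d_B>|B|/2$ there, and any two vertices of $E\cup Y$ have common neighbors in $B$. Since $[BPP]=0$, the set $E\cup Y$ is independent. On $Y$, equation~\eqref{eq:P} becomes
\begin{equation}\label{eq:Y}
 14K(d_Z-1)+(t_Z-1)=6K(|B|-d_B)\ge0 .
\end{equation}
As $t_Z\le d_Z^2$, this implies $d_Z\ge1$ on $Y$.

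Put $\Delta_E=|Z|-e(E,Z)\ge0$ and $\Delta_Y=e(Y,Z)-|Y|\ge0$. By~\eqref{eq:AB}, we have $e(Z)-e^*(Z)=2\Delta_E-2\Delta_Y$. On $E$, equation~\eqref{eq:P} therefore gives
\[
 6K(|B|-d_B)+14K(|Z|-d_Z)=t_Z-e^*(Z)\le2\Delta_E-2\Delta_Y .
\]
Integrating over $E$ shows that $\Delta_E=\Delta_Y=0$ and that $E$ is complete to $B\cup Z$. So $d_Z=1$ on $Y$. Then~\eqref{eq:Y} forces $t_Z=1$ and $d_B=|B|$ on $Y$. By~\eqref{eq:AB}, there are no edges between $B$ and $Z$.

Since $t_Z=d_Z^2=1$ on $Y$, after discarding a null subset of $Y$ every set
\[
 \Nb_y=\{z\in Z:W(y,z)>0\},\qquad y\in Y,
\]
is a clique of measure at least $1$. It follows that on $Z$ we have $d_P=1+d_Y+d_Z$ and $t_P=t_Z+2d_Z+2d_Y$. With $\kappa=14K+2$, equation~\eqref{eq:P} becomes
\begin{equation}\label{eq:Z}
 \kappa(d_Y+d_Z)+t_Z=\kappa(d_Y^*+d_Z^*)+t_Z^*\quad\text{on }Z.
\end{equation}

\medskip\noindent\textit{Step 3: identifying the cliques.}
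For $z\in Z$, let $I(z)=\{j:z\in C_j\cup X^j\}$, and let $r(z)$ be the number of elements of $I(z)$. Then $r=1$ on $C$, and $\int_Zr=k$. For $I\subseteq[k]$ write $m(I)=\sum_{j\in I}m_j$. We have $d_Y^*=m(I(z))$, $d_Z^*\le r+\eps$ and $t_Z^*\le k^2\le\kappa\eps$. So~\eqref{eq:Z} implies
\begin{equation}\label{eq:budget}
 d_Y(z)+d_Z(z)\le m(I(z))+r(z)+2\eps\le r(z)+\eta .
\end{equation}

Say that $y,y'\in Y$ \textit{overlap} if $\Nb_y\cap\Nb_{y'}\cap C$ has positive measure. A vertex of this set is complete to $\Nb_y\cup\Nb_{y'}$, so by~\eqref{eq:budget}
\begin{equation}\label{eq:overlap}
 |\Nb_y\cup\Nb_{y'}|\le1+\eta,\qquad|\Nb_y\setminus\Nb_{y'}|\le\eta .
\end{equation}
Each $y$ overlaps itself, because $|\Nb_y\cap C|\ge1-\eps$.

Suppose that no two of $y_1,\ldots,y_q$ overlap, and let $n(z)$ be the number of sets $\Nb_{y_i}$ that contain $z$. Then $n(z)(1-\eps)\le d_Z(z)\le r(z)+\eta$. As $\eta+(k+1)\eps<1$, this gives $n\le r$. Integrating, we get $q\le\sum_i|\Nb_{y_i}|\le k$. Moreover,
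\begin{equation}\label{eq:pack}
 \text{if }q=k,\text{ then }n=r\text{ and every }\Nb_{y_i}\text{ has measure }1 .
\end{equation}

Take such a family with $q$ maximal. We claim that $q=k$. Otherwise, the set $C'=C\setminus\bigcup_i\Nb_{y_i}$ has measure at least $k(1-\eps)-(k-1)(1+\eta)\ge\frac12$. Every $y$ overlaps some $y_i$, so $e(Y,C')\le\eta\sigma$ by~\eqref{eq:overlap}. A vertex $z\in C$ with $d_Y(z)>0$ has $d_Z(z)\ge1$, so~\eqref{eq:budget} gives $d_Y\le m(I(z))+2\eps$ throughout $C$. Also $\int_Cm(I(z))\,dz\le\sigma$, and $m(I(z))\ge2\alpha$ on $C'$. Hence
\[
 \sigma=e(Y,C\setminus C')+e(Y,C')+e(Y,X)\le(\sigma-\alpha+2k\eps)+\eta\sigma+\eps\sigma .
\]
This is impossible, since $2k\eps<\alpha/2$ and $(\eta+\eps)\sigma<\alpha/2$.

No $y$ overlaps two different $y_i$. Indeed, by~\eqref{eq:overlap} their cliques would then share measure at least $1-2\eta>\eps$, whereas they meet only inside $X$. So each $y$ overlaps exactly one $y_i$, and can replace it in the family. Applying~\eqref{eq:pack} to both families gives $\Nb_y=\Nb_{y_i}$. Since $d_Z(y)=1$, the vertex $y$ is complete to this set.

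Thus $Y$ splits into sets $Y_1',\ldots,Y_k'$, of measures $m_1',\ldots,m_k'$, where $Y_i'$ has neighborhood $\Nb_{y_i}$ in $Z$. Let $J(z)=\{i:z\in\Nb_{y_i}\}$, a set with $r(z)$ elements. We have $d_Y(z)=m'(J(z))$, where $m'(J)=\sum_{i\in J}m'_i$, and $d_Z(z)\ge r(z)(1-\eps)$. So~\eqref{eq:budget} gives
\begin{equation}\label{eq:sums}
 m'(J(z))\le m(I(z))+(k+2)\eps .
\end{equation}
Both $m'(J(z))$ and $m(I(z))$ integrate to $\sigma$ over $Z$, so their $L^1$ distance is at most $2k(k+2)\eps$. On $C_j$, which has measure at least $\frac12$, the set $J(z)$ is a singleton. Hence for each $j$ there is an $i$ with $|m_i'-m_j|\le4k(k+2)\eps<\alpha/k$. The $m_j$ differ by at least $2\alpha$, so after renumbering we may take $i=j$.

Now~\eqref{eq:sums} gives $m(J(z))<m(I(z))+2\alpha$. The subset sums of the $m_j$ are distinct multiples of $2\alpha$, so $m(J(z))\le m(I(z))$. Both sides again integrate to $\sigma$, and hence $J=I$. In other words, $\Nb_{y_j}=C_j\cup X^j$.

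Finally, on $C_j$ we have $d_Z\ge1=d_Z^*$ and $t_Z\ge1=t_Z^*$, so~\eqref{eq:Z} gives $m_j'\le m_j$. As $\sum m_j'=\sum m_j$, equality holds, and $d_Z=1$ on $C_j$. After renaming $Y_j'$ as $Y_j$, we have shown that $W=W_V$, where $V$ is the restriction of $W$ to $X^2$. On $X$, equation~\eqref{eq:Z} is exactly~\eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Combine Lemmas~\ref{lem:var}, \ref{lem:cliques} and~\ref{lem:frame}. If Lemma~\ref{lem:cliques} certifies that there is no solution, output the uniform distribution on $\{0,1\}$. It is infeasible, because $t=1$ on a set of positive measure forces $W\equiv1$.
\end{proof}

\subsection{Undecidability and Inapproximability}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
Take the system of Lemma~\ref{lem:machine} with $\tau=3$ and $\omega=1$, and apply Lemma~\ref{lem:slack} and Theorem~\ref{thm:red}. This gives a histogram, computable from $N$, that is feasible if and only if $N\notin\Halt$. The number of classes does not depend on $N$, so the number of atoms is bounded. This proves $\Pi^0_1$-hardness.

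Conversely, a distribution $p$ with $k$ atoms is determined by its first $2k$ moments. Indeed, the square of the monic polynomial whose roots are the atoms determines the support, and the lower moments then determine the weights. By compactness, $p$ is infeasible if and only if
\[
 \min_W\ \max_{m\le2k}\Big|\int x^m\,dp_W-\int x^m\,dp\Big|>0 .
\]
By (F2), the left side can be computed to any accuracy. So the infeasible rational histograms are recursively enumerable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take the system of Lemma~\ref{lem:machine} with $\tau=2$, and apply Lemma~\ref{lem:slack}. The number of classes is an absolute constant. The classes in the enlarged groups $\Theta$ and $\Theta'$ have measure at most $2\omega$. All other classes have bounded measure, because the weights of $\Theta_1$ and $\Theta_3$ are $1/\omega$. Since $\{\Theta,\Theta'\}$ is tight, no new allowed pair joins these two groups. Hence the pairs outside the original product $\Theta\times\Theta'$ and its transpose contribute at most $c_0\omega$ to $H(U)$, for an absolute integer constant $c_0$. By Lemma~\ref{lem:machine}(b),
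\[
 \max H(U)\le c_0\omega\quad\text{if }N\in\Halt,\qquad \max H(U)\ge8\omega^2\log2\quad\text{if }N\notin\Halt .
\]
Fix $\omega$ with $8\omega\log2\ge2Cc_0$, and let $p_N$ and $\gamma_N$ be given by Theorem~\ref{thm:red}.

The input $N$ enters the degree system only through the right-hand sides of its equations, which are affine in $2^{-N}$. So the constant added to the weights in Lemma~\ref{lem:cliques}, and the factor $\zeta$ in Lemma~\ref{lem:frame}, can be chosen independently of $N$. All the measures and all the values of $t^*_\Omega$ are then polynomials in $2^{-N}$, and $p_N$ converges. Since $7K\le|\Omega|\le8K$, we have $\bar\gamma/2\le\gamma_N\le\bar\gamma$ with $\bar\gamma=\zeta^2/(98K^2)$. The displayed bounds of the theorem follow with $c=\bar\gamma c_0\omega$. An algorithm approximating $\Psi$ within a factor smaller than $\sqrt C$ would decide $\Halt$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
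For a fixed number of steps, the existence of a step graphon $W$ with $p_W=p$ is a first-order statement about real numbers, and so is decidable by Tarski's theorem. If every feasible rational histogram came from a step graphon, the feasible ones would be recursively enumerable, contradicting Theorem~\ref{thm:feas}. For the second claim, the limit of the sequence in Theorem~\ref{thm:count} is feasible by compactness. Since $\Halt$ and its complement are both infinite, $\Psi(p_N)$ does not converge.
\end{proof}

\section{Summary and Discussion}\label{sec:discussion}

We have shown that limiting triangle histograms cannot be recognized, and that their counting exponents cannot be approximated, even with a bounded number of atoms. This limits what can be expected of finite-dimensional maximum entropy formulas. With rational data, such a formula maximizes a computable function over a compact semialgebraic set, so its value is computable. By Theorem~\ref{thm:count}, no algorithm can choose the number of parts and the moment tolerances in such a formula so as to approximate $\Psi(p)$ to a prescribed accuracy for every feasible rational histogram $p$.

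Our results concern atomic distributions and vanishing tolerance. They do not contradict the bounds of~\cite{SS}, which assume a smooth center, a positive radius and regularity conditions. We have not shown that the problem remains undecidable for a Kolmogorov--Smirnov ball of fixed radius around a smooth distribution. Some exactness in the question is needed: by (F2), one can always distinguish a feasible histogram from one whose moments are a given distance away from feasibility.

Three further questions seem natural. The first is whether Theorem~\ref{thm:feas} holds for every clique on at least three vertices, or for other rooted graphs. Our proof uses the fact that triangles between two cliques are counted by squares of degrees, and this is special to triangles. The second is to find the smallest number of atoms for which undecidability occurs; we made no attempt to keep $k_0$ small. The third is whether a single rational histogram can have an exponent that is not a computable real number. Theorem~\ref{thm:count} excludes only an algorithm that works for all histograms.

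\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:var}}

The moments of $p_W$ are homomorphism densities, so the map $W\mapsto p_W$ is weakly continuous in the cut metric. If $W$ is the graphon of a graph $G$ on $n$ vertices, then $\mathsf L(p_G,p_W)=O(1/n)$. If $p$ is feasible, compactness therefore gives a graphon with $p_W=p$.

Conversely, suppose that $p=p_W$. The set $\{W':\mathsf L(p_{W'},p)<\delta/2\}$ is open and contains $W$. By (F1),
\[
 \liminf_{n\to\infty}n^{-2}\log|\hist(p,\delta,n)|\ge\tfrac12H(W)\ge0
\]
for every $\delta>0$. In particular these sets are eventually nonempty, so $p$ is feasible and $\Psi(p)\ge\frac12H(W)$.

For the upper bound, apply (F1) to the closed set $\{W':\mathsf L(p_{W'},p)\le2\delta\}$, and let $W_\delta$ maximize $H$ on it. Along a sequence $\delta\to0$, the graphons $W_\delta$ converge to some $W_0$ with $p_{W_0}=p$. Upper semicontinuity gives $\Psi(p)\le\frac12\limsup H(W_\delta)\le\frac12H(W_0)$. \qed

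\end{document}
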